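\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\asinh}{asinh}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\nb}{\bar\nu}

\title{Off-Policy Evaluation Below the Nonparametric Efficiency Bound:\\ Realizability, Balancing and the Optimal First-Order Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

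\begin{document}
\maketitle

\begin{abstract}
Uehara et al.\ (2021) proved a finite-sample bound for off-policy evaluation whose leading constant is the nonparametric efficiency bound. They assumed realizability and completeness for both the weight function and the $q$-function, and a recovery condition. We lower the leading constant and dispense with completeness and recovery. Realizability of the weight is itself informative about the policy value, and can reduce the variance by a factor of the horizon. We give an estimator that exploits both function classes, with a finite-sample guarantee that does not require convexity. For convex classes at regular instances, we derive the exact efficiency bound of the realizable model and prove that the estimator attains it, with no rate condition on the additional nuisance functions that this bound involves.
\end{abstract}

\section{Introduction}

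In off-policy evaluation (OPE), transitions logged in a Markov decision process (MDP) are used to assess a policy $\pi$ that did not generate them. With discount factor $\gamma$, the target is
\[
J=(1-\gamma)\,\E_\pi\Big[\sum_{t\ge0}\gamma^tR_t\Big],
\]
and the data are $n$ independent transitions. Section~\ref{sec:setup} gives the formal setting. Estimators for large state spaces are built on the marginal importance weight $w^*$ and the $q$-function $q^*$. \emph{Realizability} is the assumption that these lie in given classes $\W$ and $\Q$.

Uehara, Imaizumi, Jiang, Kallus, Sun and Xie \cite[Theorem 7.1]{U} showed that a doubly robust estimator with minimax nuisance estimates has, with probability about $1-\delta$, error at most
\begin{equation}\label{eq:source}
\sqrt{2\,\EB\log(1/\delta)/n}+\text{higher-order terms},\qquad \EB=\E[(w^*\xi)^2].
\end{equation}
Here $\xi$ is the temporal-difference error of $q^*$. Besides realizability, their theorem needs two completeness conditions, and a recovery condition that converts Bellman residuals into $L^2$ errors. Recent work estimates both nuisances without completeness \cite{VK1,VK2,VSK}, and the resulting doubly robust estimators again have asymptotic variance $\EB$.

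The constant $\EB$ is optimal when nothing is known about the MDP \cite{KU}. Realizability, however, is knowledge about the MDP. This leads to our first question.
\begin{quote}\it
What is the smallest possible leading constant when $w^*\in\W$ and $q^*\in\Q$?
\end{quote}
The answer is known when only $q^*$ is restricted to a linear space \cite{VHTKB}. One might expect the restriction on $w^*$ to be irrelevant, since knowing the propensity score does not change the bound for an average treatment effect \cite{Hahn}. This is true for $\gamma=0$. We show that it fails for $\gamma>0$, by a factor that can be of order $1/(1-\gamma)$.

The optimal influence function involves two further unknown functions, about which $\W$ and $\Q$ say nothing. Assuming that they can be learned at some rate would amount to new realizability or completeness conditions. Hence our second question.
\begin{quote}\it
Can the smaller constant be reached under realizability alone, with a finite-sample remainder that is polynomial in the problem parameters?
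\end{quote}
Our results are as follows; Table~\ref{tab} compares them with earlier ones.
\begin{itemize}
\item (Section~\ref{sec:est}) We define a family of scores that contains the doubly robust score. The infimum $V^*$ of their variances satisfies $V^*\le\EB$. We construct an estimator that searches this family by online balancing.
\item (Section~\ref{sec:finite}) Under realizability and an entropy condition, we prove a finite-sample oracle inequality over the family. One member gives the leading term of \eqref{eq:source}, and others improve it by an unbounded factor. A single choice of tuning parameters yields the constant $V^*$ at every realizable instance.
\item (Section~\ref{sec:eff}) For convex classes at regular instances, $V^*$ is the semiparametric efficiency bound of the realizable model, and our estimator is efficient.
\end{itemize}
To our knowledge, both the joint bound and its attainment are new. Our remainder is governed by the larger of the two classes, so it does not cover every regime of \cite{U}. Section~\ref{sec:related} discusses this and other related work, and Section~\ref{sec:summary} concludes. Proofs are in Appendix~\ref{app}.

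\begin{table}[t]
\centering\small
\caption{Variance attained with general function approximation. Boundedness and complexity conditions are omitted.}\label{tab}
\begin{tabular}{lll}\toprule
 & Main conditions besides realizability & Variance\\\midrule
\cite{KU} & rates for $\hat w,\hat q$ & $\EB$\\
\cite{U} & $w$- and $q$-completeness, recovery & $\EB$\\
\cite{VK1,VK2} & convex value and log-weight classes & $\EB$\\
\cite{VHTKB} & rates for $\hat q$ and Riesz nuisances & optimal given $\Q$\\
This paper & none for the upper bound & $V^*$, optimal given $\W$ and $\Q$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\E$ for expectation over a fresh transition, with any data-dependent functions held fixed, and $\E_m$ for the average over a batch of size $m$. We set $\|Y\|_2^2=\E[Y^2]$ and $\|Y\|^2=\E[w^*Y^2]$, and $\|\cdot\|_\infty$ is the pointwise supremum norm. For nonnegative functions, $h(w,v)=\|\sqrt w-\sqrt v\|_2$ and $h_w=h(w,w^*)$. The map $\clip_M$ truncates to $[-M,M]$, with the convention $\clip_M(y/0)=M\operatorname{sign}(y)$.

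The letter $K$ stands for $(2BCH\log n)^c$, where $B,C,H\ge1$ are defined below and the universal constant $c$ may change between appearances. We write $x\lesssim y$ for $x\le Ky$. Throughout, $n\ge3$.

\section{Problem Setup}\label{sec:setup}

The state and action spaces are standard Borel, and $\X$ is their product. We observe i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z=(X,R,S')$. The state-action pair $X$ has an unknown law $\mu$. Given $X$, the reward $R\in[-1,1]$ and the next state $S'$ are drawn from an unknown joint kernel. The policy $\pi$, the discount $\gamma\in[0,1)$ and the initial state law are known. Let $\nu$ be the law of the first state-action pair under $\pi$, and put $H=1/(1-\gamma)$.

For $g:\X\to\mathbb R$, let $g(s,\pi)=\int g(s,a)\,\pi(\mathrm da\mid s)$ and
\[
\T g=\E[g(S',\pi)\mid X],\qquad Dg=g(X)-\gamma g(S',\pi),\qquad \nb g=(1-\gamma)\int g\,\mathrm d\nu .
\]
The discounted occupancy measure is $d=\sum_{t\ge0}\nb(\gamma\T)^t$, and the $q$-function is $q_\pi=(I-\gamma\T)^{-1}\E[R\mid X]$. We are given classes of measurable functions $\W\subset\{\X\to[0,C]\}$ and $\Q\subset\{\X\to[-H,H]\}$.

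\begin{assumption}[Realizability]\label{a:real}
There are $w^*\in\W$ and $q^*\in\Q$ such that $d=w^*\mu$ and $q^*=q_\pi$ holds $d$-almost everywhere.
\end{assumption}

The \emph{realizable model} $\mathcal M$ consists of all pairs of a law $\mu$ and a kernel that satisfy Assumption~\ref{a:real}. No coverage condition other than $w^*\le C$ is imposed. For functions on $\X$, the norm $\|\cdot\|$ is that of $L^2(d)$. We put $\xi=R-Dq^*$, so that $|\xi|\le3H$.

Give $\W$ the metric $\|\sqrt w-\sqrt v\|_\infty$ and $\Q$ the metric $\|q-p\|_\infty$. Let $N(\epsilon)$ be the product of their $\epsilon$-covering numbers, with centers in the classes.

\begin{assumption}[Entropy]\label{a:ent}
$\int_0^1\sqrt{\log N(\epsilon)}\,\mathrm d\epsilon<\infty$.
\end{assumption}

Both assumptions are in force from now on. The following facts are standard.

\begin{lemma}\label{lem:basic}
For bounded $g(X)$ and $Y(Z)$, and for $w:\X\to[0,C]$:
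\begin{enumerate}
\item[(i)] $\E[w^*Dg]=\nb g$, \ $|\nb g|\le\|g\|$, \ $w^*\E[\xi\mid X]=0$ a.s., and $J=\nb q^*$.
\item[(ii)] $\|Dg\|\le2\|g\|$ and $\E[w^*gDg]\ge\|g\|^2/(2H)$.
\item[(iii)] $\|w-w^*\|_2\le2\sqrt C\,h_w$, and
\[
\big|\,\|\sqrt w\,Y\|_2-\|Y\|\,\big|\le h_w\|Y\|_\infty,\qquad \E|(w-w^*)Y|\le h_w\big(2\|Y\|+h_w\|Y\|_\infty\big).
\]
\end{enumerate}
\end{lemma}

\section{Balanced Minimax Estimators}\label{sec:est}

For a pair $\theta=(\alpha,f)$ of functions on $\X$, define the score
\[
\phi(w,q,\theta)=\nb(q+f)+w(X)\{\alpha(X)(R-Dq)-Df\}.
\]
The function $\alpha$ reweights the Bellman equation, and $f$ adds a control variate from the flow equation. The doubly robust score is the case $\theta=(1,0)$. By Lemma~\ref{lem:basic}(i),
\[
\phi_\theta:=\phi(w^*,q^*,\theta)-J=w^*(\alpha\xi-Df)+\nb f
\]
has mean zero for every $\theta$. Let $V(\theta)=\E[\phi_\theta^2]$, so that $V(1,0)=\EB$.

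The doubly robust score is insensitive, to first order, to every error in $w$ and $q$. Under realizability, only errors within the classes matter. We call $\theta$ \emph{$B$-balanced} if $\|\alpha\|_\infty,\|f\|_\infty\le B$ and, for all $q\in\Q$ and $w\in\W$,
\begin{equation}\label{eq:bal}
\big|\E[w^*(\alpha-1)D(q-q^*)]\big|\le B\|q-q^*\|^2,\qquad \big|\E[(w-w^*)Df]\big|\le Bh_w^2 .
\end{equation}
The pair $(1,0)$ is always $1$-balanced. Therefore
\[
V^*:=\inf\{V(\theta):\theta\text{ is $B$-balanced for some }B\}\le\EB .
\]

The estimator takes a bound $B\ge1$, a level $\delta'\in(0,1)$, and a finite set $\Theta$ of \emph{seeds}. Seeds are arbitrary pairs bounded by $B$, and we always include $(1,0)$. They need not be balanced. Put $\ell=\log(n|\Theta|/\delta')$ and $M=32BH$. The \emph{critical radius} $\eta_m$ is the positive solution of
\[
\int_0^\eta\sqrt{\ell+\log N(\epsilon)}\,\mathrm d\epsilon=\sqrt m\,\eta^2 .
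\]
Let $K_i=(2BCH\log n)^{c_i}$ for $i=1,2$, where $c_1$ and then $c_2$ are chosen as large enough universal constants. For $m\ge1$ with $\eta:=\eta_m\le1$, split the first $3m$ observations into three batches of size $m$. Each step below uses its own batch.

\paragraph{Step 1: minimax pilots.}
Let $\W_0$ and $\Q_0$ be minimal $\eta$-nets, and let $f_{wv}=\clip_1((w-v)/v)$. Define
\begin{align*}
\hat w&\in\argmin_{w\in\W_0}\max_{v\in\W_0}\Big\{\E_m[wDf_{wv}]-\nb f_{wv}-\tfrac1{8H}\E_m[(\sqrt w-\sqrt v)^2]\Big\},\\
\hat q&\in\argmin_{q\in\Q_0}\max_{p\in\Q_0}\Big\{\E_m[\hat w(q-p)(Dq-R)]-\tfrac1{4H}\E_m[\hat w(q-p)^2]\Big\}.
\end{align*}
The plausible errors of these pilots form the symmetric sets
\begin{align*}
\U&=\{\pm(w-\hat w):w\in\W,\ \E_m[(\sqrt w-\sqrt{\hat w})^2]\le K_1\eta^2\},\\
\G&=\{\pm(q-\hat q):q\in\Q,\ \E_m[\hat w(q-\hat q)^2]\le K_1\eta^2\}.
\end{align*}

\paragraph{Step 2: online balancing.}
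For each seed $(\alpha_0,f_0)$ and each $\Lambda\in\{1,\dots,n\}$, make one pass through the second batch. Before its $t$th observation, two copies of the forecaster of Lemma~\ref{lem:online} propose $g_t\in\conv\G$ and $u_t\in\conv\U$. Set
\[
\alpha_t=\alpha_0+M\asinh(\Lambda g_t/M),\qquad f_t=f_0+\clip_M(\Lambda u_t/\hat w).
\]
The forecasters then receive the linear gains
\[
x_t(g)=\nb g-\hat w\alpha_tDg,\qquad y_t(u)=-uDf_t,
\]
evaluated at that observation. The pass outputs the \emph{candidate} $m^{-1}\sum_t(\alpha_t,f_t)$. In words, the forecasters look for the nuisance errors that would bias the current score most, and the updates cancel that bias.

\paragraph{Step 3: selection.}
For each candidate $\theta=(\alpha,f)$, compute on the third batch
\[
\hat I(\theta)=\sup_{g\in\G}\{\nb g-\E_m[\hat w\alpha Dg]\}+\sup_{u\in\U}\E_m[uDf],\qquad
\hat\sigma^2(\theta)=\E_m[\{\phi(\hat w,\hat q,\theta)-\nb\hat q\}^2].
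\]
Let $\hat\theta_m$ minimize $\hat\sigma$ among the candidates with $\hat I\le K_2\eta^2$. If there are none, take $\hat\theta_m=(1,0)$. Put $\hat\phi_m=\phi(\hat w,\hat q,\hat\theta_m)$.

\medskip
Set $\hat\phi_m=0$ if $m=0$ or $\eta_m>1$. The final estimator scores each observation with a function trained on earlier ones:
\[
\hat J=\frac1n\sum_{t=1}^n\hat\phi_{m(t)}(Z_t),\qquad m(t)=\lfloor(t-1)/3\rfloor .
\]

\section{Finite Sample Analysis under $w$- and $q$-realizability}\label{sec:finite}

Let $\Delta(\theta)=\min_{(\alpha_0,f_0)\in\Theta}\max\{\|\alpha-\alpha_0\|,\|f-f_0\|\}$ be the distance from $\theta=(\alpha,f)$ to the seeds.

\begin{theorem}[Finite sample error bound]\label{thm:main}
Let $\delta'\le\delta<1$. For every $B$-balanced $\theta$, with probability at least $1-\delta-\delta'$,
\[
|\hat J-J|\le\Big\{\sqrt{V(\theta)}+170\sqrt C\,H^2\Delta(\theta)\Big\}\sqrt{\frac{2\log(2/\delta)}n}+K\eta_n^2 .
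\]
\end{theorem}

The estimator does not depend on $\theta$, so the best $\theta$ may be used. Since $\Delta(1,0)=0$, the bound is never worse than $\sqrt{2\,\EB\log(2/\delta)/n}+K\eta_n^2$. This needs no completeness, recovery, convexity or positivity of $w^*$.

The distance $\Delta(\theta)$ is multiplied by $n^{-1/2}$. Using the nearest seed directly would give a bias bound of order $\Delta(\theta)\eta_n$, and hence a rate condition on $\Delta(\theta)$. After balancing, it is enough that $\Delta(\theta)\to0$ at any speed. The following result is the core of the proof.

\begin{theorem}[Guarantee for the learned score]\label{thm:score}
Fix a $B$-balanced $\theta$. With probability at least $1-\delta'$, the following hold for all $1\le m\le n/3$ with $\eta_m\le1$, where $\hat\theta_m=(\hat\alpha,\hat f)$.
\begin{enumerate}
\item[(i)] $|\E\hat\phi_m-J|\lesssim\eta_m^2$ and $\|\hat\phi_m-J-\phi_{\hat\theta_m}\|_2\lesssim\eta_m$.
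\item[(ii)] $V(\hat\theta_m)^{1/2}\le V(\theta)^{1/2}+170\sqrt C\,H^2\Delta(\theta)+K\eta_m$.
\item[(iii)] $|\E[w^*(\hat\alpha-1)D(q-q^*)]|+|\E[(w-w^*)D\hat f]|\lesssim\eta_m^2$ for all $q\in\Q$ and $w\in\W$ with $\|q-q^*\|\le\eta_m$ and $h_w\le\eta_m$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the leading term}

If $\gamma=0$, then $V(\alpha,f)=V(\alpha,0)+\operatorname{var}(w^*f)$, so $f=0$ is optimal and $\W$ has no effect on $V^*$. For $\gamma>0$ there is a cross term:
\[
V(1,f)=\EB+2\gamma\,\E[(w^*)^2\xi f(S',\pi)]+\operatorname{var}(w^*Df).
\]
Scaling $f$ shows that $V^*<\EB$ whenever this term is nonzero for some balanced pair $(1,f)$. The gain can be large.

\begin{example}[A slowly moving exogenous state]
Let $\gamma\ge1/2$. The state $S\in\{-1,1\}$ changes sign with probability $(1-\gamma)/2$ whatever the action, and $R=S$. The initial and logged states are uniform. The logged action $A$ is uniform on $k$ actions and independent of $S$. The policy $\pi$ plays action $1$ with probability $1/2$, and otherwise plays uniformly.

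Then $w^*$ depends only on the action, and $\chi:=\E[(w^*)^2]\in[k/4,k]$. Since $\E[S'\mid S]=\gamma S$,
\[
q^*=\frac{S}{1-\gamma^2},\qquad \xi=\frac{\gamma(S'-\gamma S)}{1-\gamma^2},\qquad \EB=\frac{\chi\gamma^2}{1-\gamma^2}\asymp kH .
\]
Suppose $\W$ consists of functions of the action. Then $(1,-q^*)$ is balanced for any $\Q$, because $\E[u(A)Dq^*]=\E[u(A)S]=0$. Its variance is $\chi$, so \emph{the weight class alone} gives $V^*=O(\EB/H)$. If instead $\Q$ consists of functions of the state, then $(1/w^*,0)$ is balanced for any $\W$, and $V^*\le\EB/\chi$. With tabular critics, the completeness and recovery conditions of \cite{U} hold here. The improvement over \eqref{eq:source} is thus unbounded even under the hypotheses of that theorem.
\end{example}

\subsection{Analysis of the critical radius}

\begin{example}[Parametric models and neural networks]
Suppose $\log N(\epsilon)=O(p\log(2/\epsilon))$ for $\epsilon\le1$. This holds when $\sqrt w$ and $q$ depend in a Lipschitz way on $p$ bounded parameters. Let $\Theta$ consist of $(1,0)$ and a $1/n$-net of a family of pairs with $p'$ such parameters. For every $B$-balanced $\theta$ in that family, the error is at most $\sqrt{2V(\theta)\log(2/\delta)/n}+\tilde O((p+p')/n)$.
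\end{example}

\begin{example}[Nonparametric models]
Suppose $\log N(\epsilon)=O(\epsilon^{-\beta})$ with $\beta<2$. This covers H\"older balls whose smoothness exceeds half the dimension, when the functions in $\W$ are bounded away from zero. Then $\eta_m^2=O(m^{-2/(2+\beta)}+\ell/m)$.
\end{example}

The seeds can be chosen without any prior knowledge. Enumerate, starting from $(1,0)$, the pairs of rational-valued simple functions over a countable algebra that generates the $\sigma$-field of $\X$. The \emph{universal tuning} takes $B=\log n$ and $\delta'=1/n$, and lets $\Theta$ consist of those among the first $n$ pairs that are bounded by $B$.

\begin{corollary}\label{cor}
Suppose $\log N(\epsilon)=O(\epsilon^{-\beta})$ with $\beta<2$, and use the universal tuning. At every instance in $\mathcal M$, for all $V>V^*$ and $\delta\in(0,1)$,
\[
\limsup_{n\to\infty}\Pr\Big(|\hat J-J|>\sqrt{2V\log(2/\delta)/n}\Big)\le\delta .
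\]
\end{corollary}

\section{First-Order Efficiency under $w,q$-realizability}\label{sec:eff}

We now show that $V^*$ cannot be improved. Let $\mathbb T_w=\operatorname{span}(\W-w^*)$, $\mathbb T_q=\operatorname{span}(\Q-q^*)$ and $\X_+=\{w^*>0\}$.

\begin{assumption}[Regular instance]\label{a:reg}
\leavevmode
\begin{enumerate}
\item[(a)] $\W$ and $\Q$ are convex, and $w^*\in\mathbb T_w$. For each $u\in\mathbb T_w$ and $g\in\mathbb T_q$, we have $w^*+\tau u\in\W$ and $q^*+\tau g\in\Q$ for all small $|\tau|$.
\item[(b)] $w^*$ and $\sigma^2(X):=\E[\xi^2\mid X]$ are bounded away from zero on $\X_+$.
\item[(c)] For $F=\mathbb T_q$ and for $F=\mathbb T_w/w^*$, any function in $L^2(d)$ that is a limit in $d$-probability of elements of $F$ is also an $L^2(d)$ limit of elements of $F$.
\end{enumerate}
\end{assumption}

Part (a) says that the truth is not on the boundary of the classes, and that $\W$ does not fix the scale of the weight. Part (c) holds for every finite-dimensional $F$. It also holds when $F$ is dense in the square-integrable functions of a feature map, because measurability is preserved by limits in probability. This covers state abstractions and H\"older functions of any subset of the coordinates.

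Call $(\alpha,f)\in L^2(d)^2$ \emph{orthogonal} if
\[
\E[w^*(\alpha-1)Dg]=0\quad\text{for all }g\in\mathbb T_q,\qquad \E[uDf]=0\quad\text{for all }u\in\mathbb T_w .
\]
A \emph{path} is a family $(P_\tau)$ of laws of $Z$ from $\mathcal M$ that equals the true law at $\tau=0$ and is differentiable in quadratic mean there.

\begin{theorem}[Efficiency bound of the realizable model]\label{thm:lower}
Under Assumption~\ref{a:reg}, $V$ has a minimizer $\theta^*$ among orthogonal pairs, and $V(\theta^*)=V^*$. There is a set $\mathcal P$ of paths such that, for all estimators $\tilde J_n$ and all $x>0$,
\begin{equation}\label{eq:lam}
\sup_{\mathcal I\subset\mathcal P\text{ finite}}\ \liminf_{n\to\infty}\ \max_{(P_\tau)\in\mathcal I}P_{1/\sqrt n}^{\,n}\Big(\sqrt n\,|\tilde J_n-J(P_{1/\sqrt n})|>x\Big)\ge\Pr\big(|\mathcal N(0,V^*)|>x\big).
\end{equation}
\end{theorem}

For $0<V<V^*$ and $x=\sqrt{2V\log(2/\delta)}$, the right side exceeds $\delta$ once $\delta$ is small. So no locally uniform bound of the form \eqref{eq:source} can have a constant below $V^*$.

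\begin{theorem}[Efficiency of $\hat J$]\label{thm:eff}
Under Assumption~\ref{a:reg} and the conditions of Corollary~\ref{cor},
\[
\sqrt n(\hat J-J)=\frac1{\sqrt n}\sum_{t=1}^n\phi_{\theta^*}(Z_t)+o_p(1).
\]
In particular, $\sqrt n(\hat J-J)$ converges in law to $\mathcal N(0,V^*)$, and $\hat J$ attains equality in \eqref{eq:lam}.
\end{theorem}

If both $\mathbb T_w$ and $\mathbb T_q$ are dense in $L^2(d)$, then $(1,0)$ is the only orthogonal pair and $V^*=\EB$. If $\mathbb T_w$ is dense and $w^*>0$, then $f=0$, and $V^*$ is the optimally weighted bound for a restricted $q$-function.

\section{Discussion of Related Work}\label{sec:related}

\paragraph{Minimax OPE.}
The remainder in \cite{U} involves the product of two critical radii, defined through local Rademacher complexity. Ours is the square of one radius, defined through the sup-norm entropy of $\sqrt\W$ and $\Q$. When completeness holds and one class violates Assumption~\ref{a:ent}, their theorem can apply while ours does not.

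\paragraph{Estimation without completeness.}
Lemma~\ref{lem:basic}(ii) is the discounted form of the contraction argument of \cite{TVR}, as used in \cite{VK1}. Van der Laan and Kallus \cite{VK2} estimate $w^*$ from the contraction of the adjoint Bellman operator in relative entropy, and note that it contracts every $f$-divergence. Our Step~1 is a variant of the pairwise tournaments of \cite{VSK}, with a clipped critic in place of the log ratio. We claim no novelty for that step, or for reaching $\EB$ without completeness.

\paragraph{Efficiency bounds in restricted models.}
The function $\alpha$ plays the role of an optimal instrument \cite{Cham,AC}. The closest earlier result is that of van der Laan, Hubbard, Tran, Kallus and Bibaut \cite{VHTKB}. They attain the bound for a linear restriction on the $q$-function asymptotically, under rate conditions on the Riesz nuisances. They also treat misspecification, which we do not. Their restriction extends outside the support of $d$, and can carry extra information when $\mu(\X_+)<1$. They do not restrict the weight. Abstraction has been used to reduce the variance of importance weights \cite{PH}, but we know of no efficiency theory for a restricted weight class in this problem.

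\paragraph{Balancing and online learning.}
In the non-dynamic setting, Hirshberg and Wager \cite{HW} showed that balancing over a Donsker class removes the rate condition on the Riesz representer. Their weights are fitted in sample, which is harmless because they do not depend on the outcomes. Our constraints involve the next states, which is why we balance online. Playing against a no-regret auditor is the idea behind approachability \cite{Bl}, and a similar idea underlies multicalibration \cite{HKRR}. The tree of forecasters comes from \cite{CL1}, and sequential evaluation of an estimated score from \cite{VL}.

\section{Summary and Future Work}\label{sec:summary}

Realizability of $w^*$ and $q^*$ lowers the first-order constant of OPE from $\EB$ to $V^*$. One estimator reaches $V^*$ without completeness or recovery, and $V^*$ is optimal at regular instances of convex classes.

Our estimator enumerates nets, and a computationally efficient version is open. We have not optimized the polynomial $K$. The lower bound is asymptotic and does not cover nonconvex classes or boundary points. We also do not know whether $V^*$ can be attained when only one class has a finite entropy integral.

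\begin{thebibliography}{99}\small
\bibitem{AC} C. Ai and X. Chen. The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics} 170, 2012.
\bibitem{Bl} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{CL1} N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Ann. Statist.} 27, 1999.
\bibitem{CL2} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.
\bibitem{Cham} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 1987.
\bibitem{Fr} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{Hahn} J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 1998.
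\bibitem{HKRR} U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{HW} D. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 2021.
\bibitem{KU} N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} 70, 2022.
\bibitem{PH} B. Pavse and J. Hanna. Scaling marginalized importance sampling to high-dimensional state-spaces via state abstraction. \emph{AAAI}, 2023.
\bibitem{TVR} J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42, 1997.
\bibitem{U} M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun and T. Xie. Finite sample analysis of minimax offline reinforcement learning: completeness, fast rates and first-order efficiency. arXiv:2102.02981.
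\bibitem{VHTKB} L. van der Laan, D. Hubbard, A. Tran, N. Kallus and A. Bibaut. Semiparametric double reinforcement learning with applications to long-term causal inference. arXiv:2501.06926.
\bibitem{VK1} L. van der Laan and N. Kallus. Fitted $Q$-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\bibitem{VK2} L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
\bibitem{VSK} L. van der Laan, V. Syrgkanis and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
\bibitem{VL} M. van der Laan and S. Lendle. Online targeted learning. U.C. Berkeley Biostatistics working paper, 2014.
\bibitem{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge, 1998.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use Freedman's inequality \cite{Fr} in the following form. Let $\Sigma$ be a sum of martingale differences bounded by $b$ in absolute value, with predictable variation $\langle\Sigma\rangle$. Then, for $v,L>0$,
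\begin{equation}\label{eq:freed}
\Pr\big(|\Sigma|>\sqrt{2vL}+2bL/3,\ \langle\Sigma\rangle\le v\big)\le2e^{-L}.
\end{equation}
Bernstein's inequality is the i.i.d.\ case. For $\eta=\eta_m$ and $\epsilon_j=2^{-j}\eta$, monotonicity of $N$ gives
\begin{equation}\label{eq:ent}
\ell+\log N(\eta)\le m\eta^2,\qquad \sum_{j\ge0}\epsilon_j\sqrt{\ell+j+\log N(\epsilon_j)}\lesssim\sqrt m\,\eta^2 .
\end{equation}
Each concentration statement used for Theorem~\ref{thm:score} is taken with failure probability $e^{-10\ell}$. Over all $m$ and all candidates there are at most $20n^2|\Theta|$ such statements, so all hold together with probability at least $1-\delta'$. Three auxiliary lemmas are stated and proved in Section~\ref{app:aux}.

\subsection{Proof of Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The flow equation $d=\nb+\gamma d\T$ gives $\E[w^*Dg]=\nb g$. It also gives $\nb\le d$ as measures, and
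\begin{equation}\label{eq:flow}
\gamma\,\E[w^*g(S',\pi)]\le\E[w^*g]\qquad\text{for }g\ge0 .
\end{equation}
Applying these two inequalities to $|q^*-q_\pi|$ shows that $q^*$ can replace $q_\pi$ in $J=\nb q_\pi$ and, $d$-a.e., in the Bellman equation. This proves (i). Jensen's inequality and \eqref{eq:flow} give $\|\gamma g(S',\pi)\|\le\sqrt\gamma\|g\|$. Since $1-\sqrt\gamma\ge1/(2H)$, (ii) follows. For (iii), put $r=\sqrt w-\sqrt{w^*}$ and write $w-w^*=r(\sqrt w+\sqrt{w^*})=2r\sqrt{w^*}+r^2$. Then use the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\subsection{Proof of Section~\ref{sec:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Fix $m$, and write $\eta=\eta_m$, $\theta=(\alpha^\circ,f^\circ)$ and $\Delta=\Delta(\theta)$.

\medskip\noindent\textbf{First step: the pilots.}
Considering the cases $w\le2v$ and $w>2v$ separately gives the pointwise bounds
\[
(w-v)f_{wv}\ge(\sqrt w-\sqrt v)^2,\qquad vf_{wv}^2\le6(\sqrt w-\sqrt v)^2 .
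\]
By Lemma~\ref{lem:basic}, $\|f_{wv}\|\lesssim h_w+h_v$. The summand of the first objective in Step~1 therefore has $\|\cdot\|_2$ norm $\lesssim h_w+h_v$. By Bernstein's inequality, a union bound and \eqref{eq:ent}, that objective $\hat G(w,v)$ is within $K\eta(h_w+h_v+\eta)$ of
\[
\E[(w-w^*)Df_{wv}]-h(w,v)^2/(8H)
\]
for all $w,v\in\W_0$.

Choose $w_0\in\W_0$ with $h_{w_0}\le\eta$. Let $w\in\W_0$ and $h=h(w,w_0)$. For $f=f_{ww_0}$ and for $f=f_{w_0w}$, Lemma~\ref{lem:basic} gives $|\E[(w_0-w^*)Df]|\lesssim\eta(h+\eta)$. Lemma~\ref{lem:coer}(a), with clipping level $1$, gives $\E[(w-w_0)Df_{ww_0}]\ge h^2/(4H)-K\eta^2$. Hence
\[
\hat G(w_0,w)\le-\frac{h^2}{8H}+K\eta(h+\eta)\lesssim\eta^2,\qquad \hat G(w,w_0)\ge\frac{h^2}{8H}-K\eta(h+\eta).
\]
Since $\hat G(\hat w,w_0)\le\max_w\hat G(w_0,w)$, we obtain $h_{\hat w}\lesssim\eta$.

Next apply Bernstein's inequality over $\W_0\times\Q_0^2$, and replace $\hat w$ by $w^*$ using Lemma~\ref{lem:basic}(iii). With $g=q-p$, the second objective is then within $K\eta(\|g\|+\eta)$ of
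\[
\E[w^*gD(q-q^*)]-\|g\|^2/(4H).
\]
Choose $q_0\in\Q_0$ with $\|q_0-q^*\|\le\eta$. By Lemma~\ref{lem:basic}(ii), this expression is at most $2\eta\|g\|-\|g\|^2/(4H)$ when $q=q_0$. It is at least $\|g\|^2/(4H)-2\eta\|g\|$ when $p=q_0$. The same comparison as for $\hat w$ yields $\|\hat q-q^*\|\lesssim\eta$.

Lemmas~\ref{lem:unif} and~\ref{lem:basic}(iii) give, for all $w\in\W$ and $q\in\Q$,
\begin{align*}
\big|\E_m[(\sqrt w-\sqrt{\hat w})^2]-h(w,\hat w)^2\big|&\lesssim\eta\{h(w,\hat w)+\eta\},\\
\big|\E_m[\hat w(q-\hat q)^2]-\|q-\hat q\|^2\big|&\lesssim\eta\{\|q-\hat q\|+\eta\}.
\end{align*}
For $c_1$ large enough, it follows that
\begin{equation}\label{eq:contain}
w-\hat w\in\U\ \text{ if }h_w\le\eta,\qquad q-\hat q\in\G\ \text{ if }\|q-q^*\|\le\eta .
\end{equation}
Conversely, every $w$ and $q$ admitted in the definitions of $\U$ and $\G$ has $h_w\lesssim\eta$ and $\|q-q^*\|\lesssim\eta$. By \eqref{eq:bal} and convexity, all $g\in\conv\G$ and $u\in\conv\U$ satisfy
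\begin{equation}\label{eq:local}
\|g\|+\|u\|_2\lesssim\eta,\qquad |\E[w^*(\alpha^\circ-1)Dg]|+|\E[uDf^\circ]|\lesssim\eta^2 .
\end{equation}
From now on we condition on a first batch for which these conclusions hold.

\medskip\noindent\textbf{Second step: a good candidate exists.}
Since $\Lambda\le n$ and $\asinh$ grows logarithmically, all $\alpha_t$ and $f_t$ are bounded by $K$. By \eqref{eq:local} and Lemma~\ref{lem:basic}, both gains meet the hypotheses of Lemma~\ref{lem:online}.

Take the seed that attains $\Delta$, and any $\Lambda$. Lemma~\ref{lem:basic} and \eqref{eq:local} give
\[
\E x_t(g_t)\le-\E[w^*(\alpha_t-\alpha^\circ)Dg_t]+K\eta^2,\qquad \E y_t(u_t)\le-\E[u_tD(f_t-f^\circ)]+K\eta^2 .
\]
Multiply both inequalities by $\Lambda$. To the first, apply Lemma~\ref{lem:coer}(c) with $z=\Lambda g_t$ and $e=\alpha_0-\alpha^\circ$. To the second, apply Lemma~\ref{lem:coer}(b) with $y=\Lambda u_t$, $v=\hat w$ and $e=f_0-f^\circ$. Then $\Lambda\E x_t(g_t)$ and $\Lambda\E y_t(u_t)$ are each at most
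\[
-\|\psi_t\|^2/(16H)+64H\Delta^2+K\Lambda\eta^2,
\]
where $\psi_t=\alpha_t-\alpha_0$ in the first case and $\psi_t=f_t-f_0$ in the second.

Let $\bar\theta=(\bar\alpha,\bar f)$ be the candidate from this pass. Its population imbalances are
\[
I_1=\sup_{g\in\G}\{\nb g-\E[\hat w\bar\alpha Dg]\}=\sup_{g\in\G}\frac1m\sum_t\E x_t(g),\qquad
I_2=\sup_{u\in\U}\E[uD\bar f]=\sup_{u\in\U}\frac1m\sum_t\E y_t(u).
\]
Both are nonnegative because the sets are symmetric. Lemma~\ref{lem:online} gives, for $i=1,2$ and the corresponding $\psi_t$,
\[
\Lambda I_i+\frac1{16Hm}\sum_t\|\psi_t\|^2\le64H\Delta^2+K_0\Lambda\eta^2 .
\]
Here $K_0\lesssim1$ depends on neither $\Lambda$ nor $c_2$, and we may assume $K_0\ge4B^2$.

Choose $\Lambda=\max\{1,\lceil\Delta^2/(K_0\eta^2)\rceil\}$. This is at most $n$, since $\Delta\le2B$ and $\eta^2\ge1/n$. We obtain $I_i\le65HK_0\eta^2$ and $m^{-1}\sum_t\|\psi_t\|^2\le1040H^2\Delta^2+K\eta^2$. By Jensen's inequality, $\|\bar\alpha-\alpha^\circ\|$ and $\|\bar f-f^\circ\|$ are at most $34H\Delta+K\eta$. Any two pairs satisfy
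\begin{equation}\label{eq:lip}
\|\phi_{(\alpha,f)}-\phi_{(\alpha',f')}\|_2\le\sqrt C\,\big(3H\|\alpha-\alpha'\|+2\|f-f'\|\big).
\end{equation}
Therefore $V(\bar\theta)^{1/2}\le V(\theta)^{1/2}+170\sqrt CH^2\Delta+K\eta$.

\medskip\noindent\textbf{Third step: selection.}
Condition on the first two batches, and put $\hat u=\hat w-w^*$ and $\hat g=\hat q-q^*$. For a candidate $\theta'=(\alpha,f)$, let $I(\theta')$ be the population version of $\hat I(\theta')$. Lemma~\ref{lem:unif} and \eqref{eq:local} give $|\hat I(\theta')-I(\theta')|\lesssim\eta^2$. Moreover,
\begin{equation}\label{eq:diff}
\phi(\hat w,\hat q,\theta')-J-\phi_{\theta'}=\nb\hat g+\hat u\{\alpha(R-D\hat q)-Df\}-w^*\alpha D\hat g
\end{equation}
has $\|\cdot\|_2$ norm $\lesssim\eta$, and $|\nb\hat q-J|\lesssim\eta$. For any fixed $Y$ bounded by $K$, Bernstein's inequality gives $|\E_mY^2-\E Y^2|\lesssim\eta(\|Y\|_2+\eta)$, and hence $|(\E_mY^2)^{1/2}-\|Y\|_2|\lesssim\eta$. Thus $|\hat\sigma(\theta')-V(\theta')^{1/2}|\lesssim\eta$ for every candidate.

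For $c_2$ large enough, $\bar\theta$ passes the test in Step~3. So $\hat\sigma(\hat\theta_m)\le\hat\sigma(\bar\theta)$, which proves (ii). We also have $I(\hat\theta_m)\lesssim\eta^2$.

\medskip\noindent\textbf{Combining the steps.}
By Lemma~\ref{lem:basic}(i),
\[
\E\hat\phi_m-J=\{\nb\hat g-\E[\hat w\hat\alpha D\hat g]\}-\E[\hat uD\hat f]+\E[\hat w\hat\alpha\xi\,1\{w^*=0\}].
\]
By \eqref{eq:contain}, $\hat g\in\G$ and $\hat u\in\U$, so the first two terms are together at most $I(\hat\theta_m)$ in absolute value. The last is at most $K\,\E[\hat w1\{w^*=0\}]\le Kh_{\hat w}^2$ in absolute value. With \eqref{eq:diff}, this proves (i).

For (iii), \eqref{eq:contain} shows that $q-q^*$ is a difference of two elements of $\G$, and $w-w^*$ of two elements of $\U$. Use $I(\hat\theta_m)\lesssim\eta^2$, and replace $\hat w$ by $w^*$ at a cost of $K\eta^2$ by Lemma~\ref{lem:basic}(iii).
\end{proof}

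\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_m=\min(1,\eta_m)$ and $r_0=1$. The number $\sqrt m\,\eta_m$ is the average of a nonincreasing function over $[0,\eta_m]$, and $\eta_m$ decreases in $m$. Hence $m\eta_m^2\le n\eta_n^2$ for $m\le n$, and
\[
\frac1n\sum_{t=1}^nr_{m(t)}^2\le\frac3n+3\eta_n^2\sum_{m=1}^n\frac1m\lesssim\eta_n^2 .
\]
Write $n(\hat J-J)=\Sigma+\sum_t(\E\hat\phi_{m(t)}-J)$, where $\Sigma$ is a sum of martingale differences bounded by $K$. Let $\bar\sigma=V(\theta)^{1/2}+170\sqrt CH^2\Delta(\theta)$.

On the event of Theorem~\ref{thm:score}, round $t$ has absolute bias at most $Kr_{m(t)}^2$ and conditional standard deviation at most $\bar\sigma+Kr_{m(t)}$. This includes the rounds where the score is set to zero, because $|J|\le1$. So the average bias is $\lesssim\eta_n^2$, and $\langle\Sigma\rangle\le n(\bar\sigma+K\eta_n)^2$ by Minkowski's inequality. Apply \eqref{eq:freed} with $L=\log(2/\delta)$, and note that $L\le\ell\le n\eta_n^2$.
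\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose a balanced $\theta$ with $V(\theta)<V$. It is $(\log n)$-balanced for large $n$. The enumerated pairs are dense in $L^2(d)^2$, so $\Delta(\theta)\to0$. Since $\ell\le3\log n$ and $K$ is polylogarithmic in $n$, we have $K\eta_n^2=o(n^{-1/2})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Section~\ref{sec:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The functions in $\W$ are nonnegative. So Assumption~\ref{a:reg}(a) implies that every $u\in\mathbb T_w$ has the form $w^*b$, with $b$ bounded and zero off $\X_+$.

\medskip\noindent\textbf{First step: paths in $\mathcal M$.}
Call a triple $(g,b,\kappa)$ \emph{admissible} if $g\in\mathbb T_q$, $w^*b\in\mathbb T_w$ with $b$ as above, and $\kappa(Z)$ is bounded, vanishes for $X\notin\X_+$, and satisfies
\[
\E[\kappa\mid X]=0,\qquad \E[\kappa\xi\mid X]=\E[Dg\mid X]\qquad\text{on }\X_+ .
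\]
On $\X_+$, multiply the kernel by
\[
k_\tau=1+\tau\kappa+\lambda_\tau(X)\xi,\qquad \lambda_\tau=\frac{\tau^2\,\E[\kappa Dg\mid X]}{\sigma^2(X)-\tau\E[\xi Dg\mid X]} .
\]
Elsewhere, and on exceptional null sets, put $k_\tau=1$. By Assumption~\ref{a:reg}(b), $\lambda_\tau=O(\tau^2)$ uniformly. So $k_\tau$ is a positive conditional density for small $\tau$. The choice of $\lambda_\tau$ gives $\E[k_\tau(\xi-\tau Dg)\mid X]=0$ on $\X_+$.

The measure $d$ is the law of $X_T$ along a trajectory $(Z_j)_{j\ge0}$ of $\pi$, where $T$ is independent and $\Pr(T=j)=(1-\gamma)\gamma^j$. The new occupancy measure is therefore $\rho_\tau d$, with
\[
\rho_\tau(X_T)=\E_\pi\Big[\prod_{j<T}k_\tau(Z_j)\,\Big|\,X_T\Big]>0 .
\]
For some constant $c$, the product differs from $1+\tau\sum_{j<T}\kappa(Z_j)$ by at most $c\tau^2T^2e^{c|\tau|T}$. Thus $\rho_\tau=1+\tau\dot\rho+O(\tau^2)$ in $L^2(d)$, with $\dot\rho$ linear in $\kappa$. Set $\rho_\tau=1$ and $\dot\rho=0$ off $\X_+$. By Assumption~\ref{a:reg}(b), the expansion also holds in $L^2(\mu)$.

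The function $q^*+\tau g$ solves the new Bellman equation $\rho_\tau d$-a.e. The new Bellman operator is a $\sqrt\gamma$-contraction of $L^2(\rho_\tau d)$, so $q^*+\tau g$ is the new $q$-function $\rho_\tau d$-a.e. The new policy value is $J+\tau\nb g$.

To keep the weight in $\W$, we move the sampling law as well. Let
\[
\mu_\tau=\frac{\rho_\tau}{c_\tau(1+\tau b)}\,\mu,\qquad c_\tau=\E\Big[\frac{\rho_\tau}{1+\tau b}\Big]=1+\tau\dot c+O(\tau^2).
\]
The new weight is $c_\tau(1+\tau b)w^*$. It tends to $w^*$ within the span of $w^*$ and $w^*b$, so it lies in $\W$ for small $\tau$ by Assumption~\ref{a:reg}(a). The perturbed instance is therefore in $\mathcal M$.

Its density with respect to the true law is $1+\tau\Gamma+O(\tau^2)$ in $L^2$, where
\[
\Gamma=\kappa+\dot\rho-b-\dot c .
\]
It follows that the family is a path with score $\Gamma$. Let $\mathcal P$ be the set of these paths. Their scores form a linear space $\mathcal S$.

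\medskip\noindent\textbf{Second step: gradients.}
The flow equation of the perturbed instance reads $\E[w^*\rho_\tau k_\tau Df]=\nb f$ for bounded $f$. Differentiating gives $\E[w^*(\dot\rho+\kappa)Df]=0$, and this extends to $f\in L^2(d)$ by continuity. Also $\E[w^*\alpha\xi\Gamma]=\E[w^*\alpha\xi\kappa]=\E[w^*\alpha Dg]$. Hence, for every $\theta=(\alpha,f)\in L^2(d)^2$,
\begin{equation}\label{eq:grad}
\E[\phi_\theta\Gamma]=\nb g+\E[w^*(\alpha-1)Dg]+\E[uDf],\qquad u=(b+\dot c)w^*\in\mathbb T_w .
\end{equation}
For orthogonal $\theta$ the right side equals $\nb g$, the derivative of the policy value. All such $\phi_\theta$ therefore have the same projection $\phi^*$ onto the closure of $\mathcal S$, and $V(\theta)\ge\E[(\phi^*)^2]$.

\medskip\noindent\textbf{Third step: $\phi^*$ comes from an orthogonal pair.}
Let $\zeta=\phi^*-w^*\xi$. It has mean zero and is orthogonal to $\mathcal S$. It is constant off $\X_+$, because every score is. The triples $(0,b,0)$ give $\E[b\zeta]=0$ for all admissible $b$. Taking $b=1_{\X_+}$ shows that $\zeta=0$ a.s.\ off $\X_+$.

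Since $I-\gamma\T$ is invertible on $L^2(d)$, there is $f\in L^2(d)$ with $w^*\E[Df\mid X]=-\E[\zeta\mid X]$. Then $\E[w^*bDf]=0$ for all admissible $b$. So $(1,f)$ is orthogonal, and $\nb f=\E[w^*Df]=0$. By \eqref{eq:grad}, $w^*Df$ is orthogonal to $\mathcal S$.

Thus $\zeta'=\zeta+w^*Df$ is orthogonal to $\mathcal S$ and satisfies $\E[\zeta'\mid X]=0$. It follows that $\E[\zeta'\kappa]=0$ for every admissible triple. For bounded $Y$, take $g=0$ and
\[
\kappa=1_{\X_+}\big\{Y-\E[Y\mid X]-\xi\,\E[Y\xi\mid X]/\sigma^2\big\}.
\]
Since $Y$ is arbitrary, $\zeta'=\xi\,\E[\zeta'\xi\mid X]/\sigma^2$ on $\X_+$. We can therefore write $\zeta'=w^*(\alpha-1)\xi$ with $\alpha\in L^2(d)$. For general $g\in\mathbb T_q$, the choice $\kappa=1_{\X_+}\xi\,\E[Dg\mid X]/\sigma^2$ gives $\E[w^*(\alpha-1)Dg]=0$. So $\theta^*=(\alpha,f)$ is orthogonal and $\phi^*=\phi_{\theta^*}$.

\medskip\noindent\textbf{Fourth step: $V(\theta^*)=V^*$.}
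A bounded orthogonal pair is balanced. Conversely, put $q^*+\tau g$ and $w^*(1+\tau b)$ in \eqref{eq:bal}. The left sides are linear in $|\tau|$ and the right sides are $O(\tau^2)$, so a balanced pair is orthogonal. By \eqref{eq:lip}, it remains to show that bounded pairs are dense among orthogonal pairs.

Let $F$ be a linear space of bounded functions whose $L^1(d)$ closure meets $L^2(d)$ exactly in its $L^2(d)$ closure. We claim that the bounded elements of $F^\perp$ are dense in $F^\perp$. Suppose $y\in F^\perp$ is orthogonal to all of them. By the Hahn--Banach theorem, $y$ lies in the $L^1(d)$ closure of $F$. It then lies in the $L^2(d)$ closure, so $y=0$. This proves the claim.

The condition on $f$ is $(I-\gamma\T)f\in(\mathbb T_w/w^*)^\perp$. The claim applies by Assumption~\ref{a:reg}(c), and $(I-\gamma\T)^{-1}$ is continuous on $L^2(d)$ and preserves boundedness.

The condition on $\alpha$ is $\alpha-1\in F^\perp$ with $F=(I-\gamma\T)\mathbb T_q$. Suppose $g_j\in\mathbb T_q$, $y\in L^2(d)$, and $y_j:=(I-\gamma\T)g_j-y\to0$ in $L^1(d)$. Let $g=(I-\gamma\T)^{-1}y$. For each $t\ge0$,
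\[
\nb(\gamma\T)^t|g_j-g|\le\sum_{i\ge0}\nb(\gamma\T)^{t+i}|y_j|\le\|y_j\|_{L^1(d)}\to0 .
\]
Since $d=\sum_t\nb(\gamma\T)^t$, we get $g_j\to g$ in $d$-probability. By Assumption~\ref{a:reg}(c), $g$ is in the $L^2(d)$ closure of $\mathbb T_q$. Hence $y$ is in that of $F$, and the claim applies again.

\medskip\noindent\textbf{Combining the steps.}
The value $J$ is differentiable along $\mathcal P$, with linear tangent set $\mathcal S$ and an efficient influence function $\phi^*$ of variance $V^*$. In this situation the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV} bounds the local minimax risk of any estimator, for any subconvex loss, from below by the expected loss of $\mathcal N(0,V^*)$. The loss $1\{|\cdot|>x\}$ gives \eqref{eq:lam}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Fix $\epsilon\in(0,1)$. Choose a balanced $\theta$ with $V(\theta)\le V^*+\epsilon$, and a score $\Gamma\in\mathcal S$ with $\|\Gamma-\phi^*\|_2\le\epsilon$. Let $g$ and $u$ be associated with $\Gamma$ as in \eqref{eq:grad}. We work on the event of Theorem~\ref{thm:score}. All $o(1)$ terms below are uniform over $\sqrt n\le m\le n/3$, a range on which $K\eta_m\to0$.

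For a small constant $c>0$, part (iii) of that theorem applies to $q^*+c\eta_mg$ and $w^*+c\eta_mu$. Dividing by $c\eta_m$ and using \eqref{eq:grad} gives $\E[e_m\Gamma]=o(1)$, where $e_m=\phi_{\hat\theta_m}-\phi^*$. Part (ii) gives $V(\hat\theta_m)\le V^*+\epsilon+o(1)$. Therefore
\[
\|e_m\|_2^2=V(\hat\theta_m)-V^*-2\E[e_m\phi^*]\le\epsilon+2\epsilon\|e_m\|_2+o(1),
\]
so $\|e_m\|_2^2\le6\epsilon+o(1)$. By part (i), the same bound holds for $\|\hat\phi_m-J-\phi^*\|_2^2$.

Consider the martingale $n^{-1/2}\sum_t\{\hat\phi_{m(t)}(Z_t)-\E\hat\phi_{m(t)}-\phi^*(Z_t)\}$. The rounds with $m(t)<\sqrt n$ contribute at most $K/\sqrt n$ to its predictable variation. Since $\epsilon$ is arbitrary, the whole predictable variation is $o_p(1)$. Stopping before it exceeds a small level and applying Chebyshev's inequality shows that the martingale is $o_p(1)$. The average bias is $o_p(n^{-1/2})$, as in the proof of Theorem~\ref{thm:main}. This proves the expansion.

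By Le Cam's third lemma, $\sqrt n\{\hat J-J(P_{1/\sqrt n})\}$ converges in law to $\mathcal N(0,V^*)$ along every path in $\mathcal P$. This gives equality in \eqref{eq:lam}.
\end{proof}

\subsection{Proof of auxiliary lemmas}\label{app:aux}

The first lemma shows that the updates of Step~2 oppose the direction proposed by the forecaster, however large $\Lambda$ is.

\begin{lemma}[Coercivity]\label{lem:coer}
Let $y,z$ be bounded functions on $\X$, let $v:\X\to[0,C]$, and let $\|e\|_\infty\le2B$.
\begin{enumerate}
\item[(a)] For any $M>0$ and $\psi=\clip_M(y/v)$, \ $\E[yD\psi]\ge\E[y\psi]/(4H)-7HM^2h_v^2$.
\item[(b)] For $M=32BH$ and the same $\psi$, \ $\E[yD(\psi+e)]\ge\|\psi\|^2/(16H)-64H\|e\|^2-8HM^2h_v^2$.
\item[(c)] For $M=32BH$ and $\psi=M\asinh(z/M)$, \ $\E[w^*(\psi+e)Dz]\ge\|\psi\|^2/(4H)-24H\|e\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'=(S',A')$ with $A'\sim\pi(\cdot\mid S')$.

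(a) Pointwise, $\psi$ maximizes $ys-vs^2/2$ over $|s|\le M$, and $v\psi^2\le y\psi$. Taking $s=\psi(X')$ and averaging over $A'$ gives
\[
yD\psi\ge(1-\gamma)\big(y\psi-\tfrac12v\psi^2\big)+\tfrac12vD(\psi^2)\ge\frac{y\psi}{2H}+\tfrac12vD(\psi^2).
\]
Put $\mathcal E=\E[y\psi]$. By Lemma~\ref{lem:basic}, $\|\psi\|\le\sqrt{\mathcal E}+Mh_v$ and
\[
\E[vD(\psi^2)]=\nb(\psi^2)+\E[(v-w^*)D(\psi^2)]\ge-4Mh_v\|\psi\|-M^2h_v^2 .
\]
So $\E[yD\psi]\ge\mathcal E/(2H)-2Mh_v\sqrt{\mathcal E}-\frac52M^2h_v^2$. Now use $2Mh_v\sqrt{\mathcal E}\le\mathcal E/(4H)+4HM^2h_v^2$.

(b) For $|s|\le M$ we have $|ys|\le y\psi+vs^2$. Indeed, either $|s|\le|\psi|$, or else $|\psi|<M$ and $y=v\psi$. Taking $s=8H\,De$ and using Lemma~\ref{lem:basic} gives
\[
|\E[yDe]|\le\frac{\mathcal E}{8H}+8H\,\E[v(De)^2]\le\frac{\mathcal E}{8H}+64H\|e\|^2+256HB^2h_v^2 .
\]
Combine this with (a) and with $\mathcal E\ge\|\psi\|^2/2-M^2h_v^2$.

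(c) Let $\Psi(s)=M^2\{\cosh(s/M)-1\}$, and let $\Phi\ge0$ be its convex conjugate. Since $\Psi'(\psi)=z$, we have $\psi z=\Psi(\psi)+\Phi(z)$. Young's inequality gives $\psi(X)z(X')\le\Psi(\psi(X))+\Phi(z(X'))$. Hence
\[
\psi Dz\ge\Psi(\psi)/H+D(\Phi\circ z).
\]
Put $\mathcal E=\E[w^*\Psi(\psi)]$. As $\E[w^*D(\Phi\circ z)]=\nb(\Phi\circ z)\ge0$, we get $\E[w^*\psi Dz]\ge\mathcal E/H$.

Next, $\Psi(\psi)=M^2(\sqrt{1+z^2/M^2}-1)\ge\min(z^2,M|z|)/3$. So $|sz|\le3\Psi(\psi)+s^2$ for $|s|\le M$. Use this with $s=12He(X)$, once for $z(X)$ and once for $z(X')$, and apply \eqref{eq:flow}. The result is
\[
12H\,\E[w^*|eDz|]\le6\mathcal E+288H^2\|e\|^2 .
\]
Thus $\E[w^*(\psi+e)Dz]\ge\mathcal E/(2H)-24H\|e\|^2$. Finally, $\Psi(s)\ge s^2/2$ gives $\mathcal E\ge\|\psi\|^2/2$.
\end{proof}

In the next two lemmas, $\eta=\eta_m\le1$ and $Z_1,\dots,Z_m$ denote the observations of one batch.

\begin{lemma}[Uniform deviations]\label{lem:unif}
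Give $\W^2\times\Q^2$ the maximum metric. For $v$ in this space, let $F_{t,v}(\cdot)$ be a function determined by $Z_1,\dots,Z_{t-1}$ that is bounded by $K$ and $K$-Lipschitz in $v$. Let $s(v)$ be the supremum of $\|F_{t,v}\|_2$ over all $t$ and all histories. With probability at least $1-e^{-10\ell}$, for all $v$,
\[
\Big|\frac1m\sum_t\{F_{t,v}(Z_t)-\E F_{t,v}\}\Big|\lesssim\eta\{s(v)+\eta\}.
\]
\end{lemma}

\begin{proof}
Take $\epsilon_j$-nets of size at most $N(\epsilon_j)^2$, and let $v_j$ be a point of the $j$th net nearest to $v$. Then $s(v_0)\le s(v)+K\eta$. By \eqref{eq:freed}, a union bound and \eqref{eq:ent}, the deviation at $v_0$ is $\lesssim\eta\{s(v)+\eta\}$.

For $j\ge1$ there are at most $N(\epsilon_j)^4$ differences $F_{t,v_j}-F_{t,v_{j-1}}$, each bounded by $K\epsilon_j$. By the Azuma--Hoeffding inequality, their deviations are all $\lesssim\epsilon_j\sqrt{(\ell+j+\log N(\epsilon_j))/m}$, except with probability $2^{-j-1}e^{-10\ell}$. Sum over $j$ and use \eqref{eq:ent}.
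\end{proof}

\begin{lemma}[Forecaster]\label{lem:online}
Fix the first batch, and let $\mathcal F$ be $\G$ or $\U$. Let $x_t(g)$ be linear in $g$ and a function of $Z_t$ and the past. Suppose that always $|x_t(g)|\lesssim\|g\|_\infty$, and that $\E[x_t(g)^2]\lesssim\eta^2$ for $g\in\conv\mathcal F$. Then the rule described in the proof chooses $g_t\in\conv\mathcal F$ from the past gains so that, with probability at least $1-3e^{-10\ell}$,
\[
\sup_{g\in\mathcal F}\frac1m\sum_t\E x_t(g)\le\frac1m\sum_t\E x_t(g_t)+K\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $k$ be the first index with $\epsilon_k\le\eta^2$. Each element of $\mathcal F$ is given by a sign and a member of $\Q$ or $\W$. For $0\le j\le k$, partition $\mathcal F$ according to the sign and the nearest net points of that member at scales $\epsilon_0,\dots,\epsilon_j$. These partitions form a tree. The root has at most $2N(\eta)$ children. A cell at level $j$ has sup-norm diameter $\lesssim\epsilon_j$ and at most $N(\epsilon_{j+1})$ children.

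Each leaf always proposes one fixed element of itself. Every other node proposes the average of its children's proposals, with weights proportional to $\exp(\lambda\times\text{cumulative gain})$, where the rate $\lambda$ depends on the node. The root's proposal is $g_t$. By induction, each cell's proposal lies in its convex hull.

At a cell of level $j$, the children's gains in each round therefore lie in an interval of known length $b_j\lesssim\epsilon_j$. For $N'$ experts with such gains, exponential weights with $\lambda=b_j^{-1}\sqrt{8\log N'/m}$ has regret at most $b_j\sqrt{m\log N'/2}$ \cite[Theorem 2.2]{CL2}. By \eqref{eq:ent}, these regrets sum to $\lesssim m\eta^2$ along any branch. Replacing an element of a leaf by that leaf's proposal costs $\lesssim m\epsilon_k\le m\eta^2$.

At the root, the gains are bounded by a known $b$ with $1\le b\lesssim1$, and we take $\lambda=1/b$. Let $p_{t,i}$ and $g_{t,i}$ be the weights and proposals of its children. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the increments of the logarithm of the total weight. This bounds the root's regret by
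\[
b\log(2N(\eta))+\frac1b\sum_tY_t,\qquad Y_t=\sum_ip_{t,i}\,x_t(g_{t,i})^2 .
\]
Here $0\le Y_t\le b^2$, and the conditional mean of $Y_t$ is $\lesssim\eta^2$. So \eqref{eq:freed} gives $\sum_tY_t\lesssim m\eta^2$.

Altogether, $\sup_{g\in\mathcal F}\sum_tx_t(g)\le\sum_tx_t(g_t)+Km\eta^2$. Replace the gains by their conditional means, using Lemma~\ref{lem:unif} on the left and \eqref{eq:freed} on the right. Each replacement costs at most $Km\eta^2$.
\end{proof}

\end{document}
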